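\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Effective Dimension Can Replace Network Size in the\\ Transient Stage of Decentralized Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ nodes minimizes the average of $n$ convex costs on $\RR^d$, using stochastic gradients of variance $\sigma^2$ and messages between neighbors. The transient stage is the number of iterations $T$ needed before the error reaches the statistical limit $O(\sigma/\sqrt{nT})$. For smooth, strongly convex costs it is known to be $\tilde O(1/\sqrt{1-\beta})$, where $1-\beta$ is the spectral gap. For generally convex costs the known bounds grow polynomially with $n$. The best of them, $\tilde O(n^{1/3}/(1-\beta)^{2/3})$, has a matching lower bound when the dimension is unrestricted.

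We show that the polynomial dependence on $n$ disappears in every fixed dimension. A method that combines stochastic gradient steps with soft cutting planes reaches the statistical limit, with an absolute constant, after $\tilde O(r^2/\sqrt{1-\beta})$ iterations. Here $r=\tilde O(d)$ is an effective dimension, which can be polylogarithmic however large $d$ is. Smoothness is not required, and data heterogeneity enters only through logarithms. We also prove that a superlinear dependence on the dimension is necessary: on a single node, every algorithm has transient stage $\tilde\Omega(d^{8/7})$. This gives a negative answer to a question of Marsden, O'Carroll, Sidford and Zhang, who asked whether $\tilde O(\sigma^2/\varepsilon^2+d)$ stochastic gradients suffice for accuracy $\varepsilon$.
\end{abstract}

\section{Introduction}

The purpose of adding nodes to a learning system is to reach a given accuracy sooner. This work asks how long a large network must run before all of its nodes become useful. We consider $n$ nodes that cooperate to solve
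\begin{align}\label{eq:prob}
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{\xi_i}F(x;\xi_i),
\end{align}
where each $f_i$ is convex and some minimizer $x^\star$ has norm at most $D$. The local data distributions may differ. In one \emph{iteration}, a node may draw one stochastic gradient of its own cost and send one vector in $\RR^d$ to its neighbors.

After $T$ iterations the network has drawn at most $nT$ samples. The worst-case error is therefore at least of order $\sigma D/\sqrt{nT}$ \cite{NY83}, and an algorithm that attains this order has \emph{linear speedup}. On smooth problems, parallel SGD (P-SGD) and decentralized SGD (D-SGD) both attain it for large $T$ \cite{Lian17,Kol20}. The iterations that precede this regime form the \emph{transient stage} \cite{Pu19}.

Yuan, Alghunaim and Huang \cite{YAH21} shortened the transient stage by correcting for data heterogeneity, accumulating gradients, and gossiping several times per update. For strongly convex costs they obtained $\tilde O(1/\sqrt{1-\beta})$, in which $n$ appears only in logarithms. For generally convex costs they obtained $\tilde O(n/(1-\beta))$. Kluger, Attia and Koren \cite{KAK26} reduced the latter to $\tilde O(n^{1/3}/(1-\beta)^{2/3})$ and proved a matching lower bound for linear-span methods.

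The dimension of the hard instance in \cite{KAK26} grows with $T$. In applications, however, one usually fixes a model and then enlarges the network. It is thus natural to ask whether, for a given model, \textbf{generally convex problems also admit a transient stage that is only polylogarithmic in $n$.}

\subsection{Main Results}

We answer this question affirmatively. Let $r$ be the effective dimension of Definition \ref{def:dim}, which is $\tilde O(d)$ for every smooth or Lipschitz cost. Let $\varsigma^2\le\sigma^2$ bound the noise variance in any single direction. After $T$ iterations of the proposed \emph{Tilt-and-Cut} method, all nodes hold the same point $\hat x$, and
\begin{align}\label{eq:intro}
\EE f(\hat x)-f(x^\star)=O\left(\frac{\sigma D}{\sqrt{nT}}\right)+\tilde O\left(\frac{r\,\varsigma D}{\sqrt n\,(1-\beta)^{1/4}\,T}\right)
\end{align}
once $T$ exceeds a threshold of order $\tilde O(r/\sqrt{1-\beta})$. The constant in the first term is absolute.

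\vspace{1mm}\noindent\textbf{Transient stage and linear speedup.} Both terms in \eqref{eq:intro} contain the factor $1/\sqrt n$, which cancels when they are compared. The transient stage is therefore $\tilde O(r^2/\sqrt{1-\beta})$. For least squares or logistic regression with a geometrically decaying feature spectrum, $r$ is polylogarithmic. The transient stage is then $\tilde O(1/\sqrt{1-\beta})$, as in the strongly convex scenario.

\vspace{1mm}\noindent\textbf{Comparison with existing methods.} Table \ref{tab:main} lists the known bounds. For smooth costs with constant parameters, ours is the smallest when $n/\sqrt{1-\beta}$ exceeds $r^6$, up to logarithms. It also holds for nonsmooth costs, to which the other bounds in the table do not apply.

\begin{table}[t]
\centering
\begin{tabular}{rcc}
\toprule
\textbf{Algorithm}&\textbf{Needs smoothness}&\textbf{Transient stage}\\ \midrule
D-SGD \cite{Kol20}&yes&$n^3/(1-\beta)^4$\\
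D$^2$/Exact-Diffusion \cite{YAH21}&yes&$n^3/(1-\beta)^2$\\
DAT-SGD \cite{EDL25}&yes&$n/(1-\beta)^2$\\
D$^2$/Exact-Diffusion, multi-round gossip \cite{YAH21}&yes&$n/(1-\beta)$\\
DDA-SGD \cite{KAK26}&yes&$n^{1/3}/(1-\beta)^{2/3}$\\
\textbf{Tilt-and-Cut}&no&$r^2/(1-\beta)^{1/2}$\\
\textbf{Tilt-and-Cut}, if $\varsigma^2=O(\sigma^2/r)$&no&$r/(1-\beta)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{\small Upper bounds on the transient stage for generally convex costs, without logarithmic factors.}
\label{tab:main}
\end{table}

\vspace{1mm}\noindent\textbf{The dependence on dimension is superlinear.} With exact gradients, cutting-plane methods need $\tilde O(d)$ queries. With noise, $\kappa^2$ queries are necessary for accuracy $\varepsilon$, where $\kappa=\sigma D/\varepsilon$. Open Problem 1 of \cite{MOSZ25} asks whether the sum $\tilde O(\kappa^2+d)$ suffices. We prove that it does not. For $1\le\kappa\le d$, with logarithmic dependence on the Lipschitz constant, the query complexity lies between
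\begin{align}
\tilde\Omega\big(\kappa^2+d\,\kappa^{1/4}\big)\qquad\text{and}\qquad\tilde O\big(\kappa^2+d\,\kappa\big).
\end{align}
The previous bounds were $\tilde\Omega(\kappa^2+d)$ and $\tilde O(d\kappa^2)$ \cite{MOSZ25}.

\subsection{Contributions}
\begin{itemize}
\item We give a decentralized method for convex costs that attains the error $O(\sigma D/\sqrt{nT})$ after a transient stage that is polynomial in the effective dimension and polylogarithmic in $n$. To our knowledge it is the first such method.
\item On a single node, the same method removes the factor $d$ from the leading term of stochastic cutting-plane methods. It assumes only bounded variance.
\item We prove a superlinear lower bound for all randomized algorithms, which resolves Open Problem 1 of \cite{MOSZ25}. On networks, it gives a transient stage of $\tilde\Omega(d^{8/7}R)$ for every method that accumulates gradients at a common point for $R$ iterations at a time.
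\end{itemize}

\subsection{Related Works}

\noindent\textbf{Multi-round gossip communication.} Chebyshev gossip is used in \cite{Sca17}, and fast gossip is combined with gradient accumulation in \cite{LD21,YAH21}. These techniques turn the network into a minibatch oracle, and we use them for that purpose. Our improvement comes from the number of calls made to this oracle.

\vspace{1mm}\noindent\textbf{Parallel and batched optimization.} Randomized smoothing reduces the number of rounds for nonsmooth costs \cite{DBW12,Sca18,BJLLS19}. The bounds in these works are polynomial in $1/\varepsilon$, and hence in $n$ at the statistical limit. The work \cite{DRY18} studies stochastic optimization in few batches, with rates that deteriorate with the dimension.

\vspace{1mm}\noindent\textbf{Stochastic cutting planes.} The methods of \cite{SZ23,MOSZ25} estimate every cut to the final accuracy. Under bounded variance this gives error $\tilde O(\sigma D\sqrt{d/N})$ from $N$ samples, which stays above the statistical limit for all $N$. The work \cite{MOSZ25} removes the factor $\sqrt d$ when the noise is isotropic with light tails. We use coarse cuts only to adapt the geometry, and obtain the final accuracy from gradient steps.

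\vspace{1mm}\noindent\textbf{Origins of the techniques.} Our method joins the center-of-gravity method \cite{NY83,BV04} with continuous exponential weights, which reduces to gradient descent under a Gaussian prior \cite{HEK18}. Related combinations appear in bandit optimization \cite{BLE17}, contextual search \cite{PPS22}, and the deterministic subgradient ellipsoid method \cite{RN23}. Our lower bound hides the chain function of \cite{Nem94} behind a wall, an idea used in \cite{BJLLS19}. As in the memory lower bound of \cite{MSSV22}, progress forces the algorithm to produce many robustly independent queries that satisfy random linear constraints. Here the constraints are concealed by gradient noise, and memory is unlimited.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|h\|_\Sigma^2=h^T\Sigma h$. We let $t_+=\max\{t,0\}$, $f^\star=f(x^\star)$, $\cX=\{x:\|x\|\le D\}$ and $J=\frac1n\one\one^T$. For a density $p$, the symbol $\EE_p$ denotes the integral over $y\sim p$. The notations $O(\cdot)$ and $\lesssim$ hide absolute constants. The notations $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ also hide powers of logarithms of the problem parameters.

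\section{Preliminaries and Assumptions}

\subsection{Weight Matrix}
\begin{assumption}[\sc Weight matrix]\label{ass:W}
The matrix $W\in\RR^{n\times n}$ is symmetric and doubly stochastic, and $w_{ij}=0$ unless $i=j$ or the nodes $i,j$ are neighbors. Moreover, $\|W-J\|\le\beta$ for some $\beta\in(0,1)$.
\end{assumption}

\subsection{Assumptions}
\begin{assumption}[\sc Convexity]\label{ass:cvx}
Each $f_i:\RR^d\to\RR$ is convex, and $f$ has a minimizer $x^\star\in\cX$. There are subgradients $\nabla f_i(x)$ such that $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2$ for all $x\in\cX$. We set $\nabla f=\frac1n\sum_i\nabla f_i$.
\end{assumption}

If the costs are $L$-smooth, we can take $G=b+2LD$, where $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$ is the data heterogeneity of \cite{YAH21}.

\begin{assumption}[\sc Gradient noise]\label{ass:noise}
Samples are independent across nodes and iterations. A stochastic gradient of node $i$ at $x\in\cX$ has mean $\nabla f_i(x)$. Its covariance has trace at most $\sigma^2$ and operator norm at most $\varsigma^2$, where $0<\varsigma\le\sigma$.
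\end{assumption}

The choice $\varsigma=\sigma$ is always allowed and gives the usual bounded-variance assumption.

\subsection{Effective Dimension}
\begin{definition}\label{def:dim}
An integer $r\ge1$ is an \emph{effective dimension of $f$ at accuracy $\epsilon$} if some matrix $H\succeq0$ satisfies
\begin{align}\label{eq:dim}
f(x)-f^\star\le\epsilon+\tfrac12\|x-x^\star\|_H^2\quad\text{for all }x\in\RR^d,
\qquad\ln\det\big(I+D^2H/\epsilon\big)\le r .
\end{align}
\end{definition}

\begin{remark}[\sc Examples]\label{rem:ex}
If $f$ is $L$-smooth, then $H=LI$ gives $r=\lceil d\ln(1+LD^2/\epsilon)\rceil$. If $f$ is $G$-Lipschitz on $\RR^d$, then $H=\frac{G^2}{\epsilon}I$ gives $r=\lceil d\ln(1+G^2D^2/\epsilon^2)\rceil$.

For least squares and logistic regression, $H$ can be the second-moment matrix of the features in the whole network. If its eigenvalues satisfy $\lambda_j\le Le^{-cj}$ for a constant $c>0$, we can take $r=O(\ln^2(2+LD^2/\epsilon))$ for every $d$. The algorithm uses $r$ but does not need to know $H$.
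\end{remark}

\subsection{Tilt-and-Cut Algorithm}

Fix a horizon $T$ and define
\begin{align}\label{eq:par}
\epsilon=\frac{\sigma D}{\sqrt{nT}},\quad
\ell=\Big\lceil\ln\frac{4n\sqrt T(G+\sigma)}{\varsigma}\Big\rceil,\quad
R=\Big\lceil\frac{\ell}{\sqrt{1-\beta}}\Big\rceil,\quad
\bar\sigma=\frac{2\sigma}{\sqrt{nR}},\quad
\bar\varsigma=\frac{2\varsigma}{\sqrt{nR}}.
\end{align}
From now on, $r$ is an effective dimension at this accuracy $\epsilon$. The nodes know these parameters and share a random seed. We count samples and messages, but not local arithmetic.

Algorithm \ref{alg:grad} gives all nodes exactly the same gradient estimate. It uses $M=C_R(W/\beta)/C_R(1/\beta)$, where $C_R$ is the Chebyshev polynomial of degree $R$. Multiplication by $M$ takes $R$ gossip steps, by the three-term recurrence.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$g=\textbf{CommonGrad}(x,j)$}\label{alg:grad}
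Node $i$ averages $jR$ stochastic gradients at $x$. These averages form the rows of $Y\in\RR^{n\times d}$.\;
The nodes compute $MY$ in $R$ gossip steps.\;
For $R$ more steps, each node takes the coordinatewise maximum of its own vector and those of its neighbors. The result is $g$.\;
\end{algorithm}

\begin{lemma}[\sc Common gradient]\label{lem:grad}
Let Assumptions \ref{ass:W}--\ref{ass:noise} hold, $x\in\cX$ and $jR\le T$. Algorithm \ref{alg:grad} takes $(j+2)R$ iterations and returns the same vector $g=\nabla f(x)+\zeta$ at all nodes. For every $h\in\RR^d$,
\begin{align}\label{eq:noise}
\|\EE\zeta\|\le\frac{\epsilon}{D},\qquad\EE\|\zeta\|^2\le\frac{\bar\sigma^2}{j},\qquad\EE\ip{\zeta}{h}^2\le\frac{\bar\varsigma^2\|h\|^2}{j}.
\end{align}
(Proof is in Appendix \ref{app:grad}.)
\end{lemma}

Since the nodes receive identical estimates, they can maintain identical copies of a probability density $p^{(k)}$ on $\RR^d$. Algorithm \ref{alg:main} updates this density. Given an integer $m\ge1$, it uses
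\begin{align}\label{eq:tau}
\tau=120D\Big(\frac{\bar\sigma}{\sqrt r}+\frac{\bar\varsigma}{\sqrt m}\Big),\qquad\eta=\frac1{500\,\tau\sqrt m}.
\end{align}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\textbf{Tilt-and-Cut}$(m)$}\label{alg:main}
\textbf{Require:} $p^{(0)}=\cN(0,\frac{D^2}{r}I)$.\;
\For{$k=0,1,\ldots$, until $rm$ steps have been accepted}{
Let $x^{(k)}$ and $\Sigma^{(k)}$ be the mean and covariance of $p^{(k)}$.\;
\eIf{a shared coin with success probability $1/(2m)$ succeeds}{
$g=\textbf{CommonGrad}(x^{(k)},m)$ and $\psi(y)=\ip{g}{y-x^{(k)}}_+/\tau$. \hfill$\triangleright$ cut\;
}{
Obtain $g'$ and $g$ from two separate calls to $\textbf{CommonGrad}(x^{(k)},1)$.\;
If $\|g'\|_{\Sigma^{(k)}}\le11\tau$, \emph{accept} step $k$ and set $\psi(y)=\eta\ip{g}{y-x^{(k)}}$. \hfill$\triangleright$ tilt\;
Otherwise set $\psi=0$.\;
}
Set $\tilde p\propto p^{(k)}e^{-\psi}$, and let $\theta$ minimize $\ln\EE_{\tilde p}e^{\ip{\theta}{y}}+D\|\theta\|$.\;
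Set $p^{(k+1)}(y)\propto\tilde p(y)e^{\ip{\theta}{y}}$. \hfill$\triangleright$ projection\;
}
\textbf{Output:} the average of $x^{(k)}$ over the accepted steps.\;
\end{algorithm}

\begin{remark}[\sc Interpretation]
Without cuts the density stays Gaussian, and its mean follows projected minibatch SGD with learning rate $\eta D^2/r$. Such steps average the noise optimally, but they are slow when the true gradient is large relative to the spread of the density. In exactly that situation, a cut removes a constant fraction of the mass. The cuts need only the coarse accuracy $\tau$, whereas the final error is of order $\tau/\sqrt m$.
\end{remark}

\section{Fundamental Potential}

We measure the progress of tilts and cuts with one potential. Let $H$ satisfy \eqref{eq:dim}, and define
\begin{align}
\nu=\cN(x^\star,\Gamma),\qquad\Gamma=\frac{D^2}{r}\Big(I+\frac{D^2H}{\epsilon}\Big)^{-1},\qquad\Phi^{(k)}=\KL\big(\nu\,\|\,p^{(k)}\big)\ge0 .
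\end{align}

\begin{lemma}[\sc Potential recursion]\label{lem:pot}
We have $\EE_\nu f(y)-f^\star\le\frac32\epsilon$ and $\Phi^{(0)}\le r$. At every step, $x^{(k)}\in\cX$ and
\begin{align}\label{eq:pot}
\Phi^{(k+1)}\le\Phi^{(k)}+\EE_\nu\psi+\ln\EE_{p^{(k)}}e^{-\psi}.
\end{align}
(Proof is in Appendix \ref{app:pot}.)
\end{lemma}

The next lemma controls the last term in \eqref{eq:pot}. Part (a) is applied to the noise, part (b) to accepted gradients, and part (c) to cuts.

\begin{lemma}[\sc Normalizing constants]\label{lem:lc}
Let $p=p^{(k)}$ have mean $x$ and covariance $\Sigma$, and let $h\in\RR^d$.
\begin{itemize}
\item[(a)] It holds that $\Sigma\preceq\frac{D^2}{r}I$ and $\ln\EE_pe^{\ip{h}{y-x}}\le\frac{D^2}{2r}\|h\|^2$.
\item[(b)] If $\|h\|_\Sigma\le\frac12$, then $\ln\EE_pe^{\ip{h}{y-x}}\le6\|h\|_\Sigma^2$.
\item[(c)] If $\|h\|_\Sigma\ge9$, then $\ln\EE_pe^{-\ip{h}{y-x}_+}\le-\frac17$.
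\end{itemize}
(Proof is in Appendix \ref{app:lc}.)
\end{lemma}

\section{Convergence Results: Generally-Convex Scenario}

Let $\cF^{(k)}$ be the history before step $k$, and let $A_k\in\{0,1\}$ indicate that step $k$ is accepted.

\begin{lemma}[\sc Descent lemma]\label{lem:desc}
Under Assumptions \ref{ass:W}--\ref{ass:noise}, if $rmR\le T$, then
\begin{align}\label{eq:desc}
\EE\big[\Phi^{(k+1)}+\eta A_k\big(f(x^{(k)})-f^\star\big)\,\big|\,\cF^{(k)}\big]
\le\Phi^{(k)}-\frac1{40m}+\frac3{20m}\EE\big[A_k\,\big|\,\cF^{(k)}\big].
\end{align}
(Proof is in Appendix \ref{app:desc}.)
\end{lemma}

Summing \eqref{eq:desc} bounds both the running time and the error.

\begin{lemma}[\sc Ergodic lemma]\label{lem:erg}
Under the conditions of Lemma \ref{lem:desc}, Algorithm \ref{alg:main} uses at most $600\,rmR$ iterations in expectation. Its output $\hat x$ satisfies
\begin{align}\label{eq:erg}
\EE f(\hat x)-f^\star\le\frac{1000\,\tau}{\sqrt m}\lesssim\frac{\bar\sigma D}{\sqrt{rm}}+\frac{\bar\varsigma D}{m}.
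\end{align}
(Proof is in Appendix \ref{app:erg}.)
\end{lemma}

To meet a fixed horizon we use restarts. For $j=1,\ldots,\ell$, attempt $j$ runs Algorithm \ref{alg:main} afresh with
\begin{align}\label{eq:mj}
m_j=\Big\lfloor\frac{T}{4800\,j^2rR}\Big\rfloor,
\end{align}
and is abandoned if it has not finished after $2400\,rm_jR$ iterations. The first attempt that finishes supplies $\hat x$. If none finishes, we set $\hat x=0$.

\begin{theorem}[\sc Convergence property]\label{thm:main}
Let Assumptions \ref{ass:W}--\ref{ass:noise} hold, let $r$ be an effective dimension at accuracy $\sigma D/\sqrt{nT}$, and let $T\ge4800\,r\ell^2R$. The restarted method uses at most $T$ iterations, all nodes output the same $\hat x$, and
\begin{align}\label{eq:main}
\EE f(\hat x)-f^\star\le C\left(\frac{\sigma D}{\sqrt{nT}}+\frac{r\,\varsigma D\sqrt R}{\sqrt n\,T}\right)
\end{align}
for an absolute constant $C$. (Proof is in Appendix \ref{app:main}.)
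\end{theorem}

\begin{corollary}[\sc Transient stage]\label{cor:ts}
Under Assumptions \ref{ass:W}--\ref{ass:noise}, the expected error is at most $2C\sigma D/\sqrt{nT}$ whenever
\begin{align}\label{eq:ts}
T\ge\Big(4800\,r\ell^2+\frac{r^2\varsigma^2}{\sigma^2}\Big)R .
\end{align}
In particular, for smooth or Lipschitz $f$ the transient stage is $\tilde O(d^2/\sqrt{1-\beta})$. It is $\tilde O(d/\sqrt{1-\beta})$ if also $\varsigma^2=O(\sigma^2/d)$.
\end{corollary}
\begin{proof}
Under \eqref{eq:ts}, Theorem \ref{thm:main} applies and the second term in \eqref{eq:main} is at most the first. By Remark \ref{rem:ex} we can take $r=\tilde O(d)$. The right side of \eqref{eq:ts} is then polylogarithmic in $T$, so \eqref{eq:ts} holds for all $T$ beyond the stated thresholds.
\end{proof}

\begin{corollary}[\sc Query complexity]\label{cor:q}
Let $n=1$, let $f$ be convex and $G$-Lipschitz with a minimizer in $\cX$, and let $\kappa=\max\{1,\sigma D/\varepsilon\}$. Then $O(\kappa^2)+\tilde O(d\kappa)$ stochastic gradients of variance at most $\sigma^2$ suffice for expected error $\varepsilon$.
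\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\beta=1/2$, $r=\tilde O(d)$, and both noise bounds set to $\kappa\varepsilon/D$.
\end{proof}

\begin{remark}[\sc Time-varying topologies]
The network enters only through Lemma \ref{lem:grad}. Consider any fixed sequence of doubly stochastic matrices with $\|W^{(t)}-J\|\le\beta$, not necessarily symmetric. With $R=\lceil\ell/(1-\beta)\rceil$, every product of $R$ consecutive matrices is within $e^{-\ell}$ of $J$ and has positive entries. Using these products in place of $M$, the same proof gives Theorem \ref{thm:main} with this value of $R$.
\end{remark}

\section{Transient Stage Lower Bound}

We now ask whether the factor $d^2$ in Corollary \ref{cor:ts} can be reduced to $d$ for general noise. It cannot, even without communication constraints and with additive Gaussian noise.

\begin{theorem}[\sc Lower bound]\label{thm:lb}
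There is an absolute constant $c>0$ with the following property. Let $\sigma,D>0$ and $3\le d\le K\le c\,d^{5/4}/\ln d$. There is a covariance matrix $Q$ of trace $\sigma^2$ such that, for every randomized algorithm making at most $K$ queries to the oracle $x\mapsto\nabla f(x)+\cN(0,Q)$, some function $f$ on $\RR^d$ satisfies
\begin{align}\label{eq:lb}
\PP\left(f(\hat x)-f^\star\ge c\,\sigma D\Big(\frac{d}{K\ln d}\Big)^4\right)\ge0.9 .
\end{align}
The function $f$ is convex, infinitely differentiable and $d\sigma$-Lipschitz, and it has a minimizer in $\cX$. (Proof is in Appendix \ref{app:lb}.)
\end{theorem}

The hard function has a narrow valley that contains a chain of hidden directions. A new direction can be seen only from inside the valley, and only after a move along the previous direction. Each such move shifts the position of the valley in $\Omega(d)$ coordinates. Exact gradients would reveal these shifts. The noise conceals them, so the algorithm must locate the valley again for each link of the chain.

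\begin{corollary}[\sc Answer to Open Problem 1 of \cite{MOSZ25}]
No algorithm finds, with probability $2/3$, an $\varepsilon$-minimizer of every differentiable Lipschitz convex function with a minimizer in $\cX$ using $\tilde O(\sigma^2D^2/\varepsilon^2+d)$ stochastic gradients of variance at most $\sigma^2$.
\end{corollary}
\begin{proof}
Take $\sigma=D=1$ and $K=\lceil d^{9/8}\rceil$ with $d$ large. Let $\varepsilon$ be half the error in \eqref{eq:lb}. Then $\varepsilon^{-2}=O(d\ln^8d)$ and the Lipschitz constant is at most $d$. The proposed bound is $d$ times a power of $\ln d$, which is less than $K$.
\end{proof}

Call a decentralized method \emph{$R$-synchronized} if time is divided into blocks of $R$ iterations and, within a block, all nodes sample at one common point. That point may depend on all samples from earlier blocks. Tilt-and-Cut and P-SGD with gradient accumulation belong to this class. When $n=R=1$, every algorithm does.

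\begin{corollary}[\sc Transient stage]
For all $n$ and $R$, every $R$-synchronized method has worst-case transient stage $\Omega\big(R\,(d/\ln d)^{8/7}\big)$ as $d\to\infty$, even with homogeneous data.
\end{corollary}
\begin{proof}
Give all nodes the same cost, with additive Gaussian noise of variance $\sigma^2$. The $nR$ samples of a block can be simulated from their mean, because their deviations from the mean are independent of it and do not depend on $f$. Thus $T=KR$ iterations amount to $K$ queries with noise level $\sigma/\sqrt{nR}$. For $K$ in the range of Theorem \ref{thm:lb}, the worst-case expected error is at least
\[
0.9\,c\,\frac{\sigma D}{\sqrt{nT}}\cdot\frac{(d/\ln d)^4}{K^{7/2}}.
\]
This exceeds any fixed multiple of $\sigma D/\sqrt{nT}$ when $K$ is a sufficiently small multiple of $(d/\ln d)^{8/7}$.
\end{proof}

\section{Conclusion and Discussion}

For a convex problem of given effective dimension and a given spectral gap, the transient stage need only grow polylogarithmically with the number of nodes. This holds with heterogeneous data and without smoothness. We also showed that the costs of noise and of dimension are not additive, so the transient stage of a single node is superlinear in $d$.

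Three questions remain. First, our bounds are not tight: for synchronized methods, the optimal exponent of $d$ lies between $8/7$ and $2$. Second, the network lower bound does not cover methods whose nodes sample at different points, and such methods may be faster. Third, our guarantee concerns samples and messages. Like the center-of-gravity method, Algorithm \ref{alg:main} uses exact integrals of a log-concave density. We have not analyzed their numerical approximation or optimized the constants, and a practical version would need both.

\appendix

\section{Notations and Preliminaries}

We use two standard facts about log-concave densities.
\begin{itemize}
\item[(F1)] If $V$ is convex and $\alpha>0$, the density proportional to $\exp(-\frac\alpha2\|y\|^2-V(y))$ has covariance at most $\alpha^{-1}I$ \cite{BL76}.
\item[(F2)] One-dimensional marginals of a log-concave density are log-concave. If a real log-concave variable $Z$ has mean $0$ and variance $1$, then its density is at most $1$, $\PP(Z\ge0)\ge1/e$, and $\PP(|Z|>t)\le e^{1-t}$ for $t\ge0$ \cite[Section 5]{LV07}.
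\end{itemize}

\section{The Fundamental Lemmas}

\subsection{Proof of Lemma \ref{lem:grad}}\label{app:grad}
We have $|C_R|\le1$ on $[-1,1]$, and
\[
C_R(1/\beta)=\cosh\big(R\operatorname{artanh}\sqrt{1-\beta^2}\big)\ge\tfrac12e^{R\sqrt{1-\beta}}.
\]
Since $M\one=\one$, it follows that
\[
\|M-J\|\le2e^{-\ell}\le\frac{\varsigma}{2n\sqrt T(G+\sigma)}<\frac1n .
\]
Hence all entries of $M$ are positive. Because $M$ is a polynomial of degree $R$ in $W$, the network has diameter at most $R$. After the last stage, every node therefore holds the coordinatewise maximum $g$ of the rows of $MY$.

Let $\bar y$ be the average of the rows of $Y$. Each coordinate of $g-\bar y$ is an entry in the corresponding column of $(M-J)Y$. Using $\EE\|Y\|_F^2\le n(G^2+\sigma^2)$, we obtain
\[
\EE\|g-\bar y\|^2\le\|M-J\|^2\,\EE\|Y\|_F^2\le\frac{\varsigma^2}{nT}.
\]
The vector $\bar y$ has mean $\nabla f(x)$, so $\|\EE\zeta\|\le\varsigma/\sqrt{nT}\le\epsilon/D$. Its covariance has trace at most $\sigma^2/(njR)$ and norm at most $\varsigma^2/(njR)$. Minkowski's inequality and $jR\le T$ give the other two bounds in \eqref{eq:noise}.\qed

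\subsection{Proof of Lemma \ref{lem:pot}}\label{app:pot}
Let $\mu_1,\ldots,\mu_d$ be the eigenvalues of $D^2H/\epsilon$. By \eqref{eq:dim} and $\frac{\mu}{1+\mu}\le\ln(1+\mu)$,
\[
\EE_\nu f-f^\star\le\epsilon+\frac12\tr(H\Gamma)=\epsilon+\frac{\epsilon}{2r}\sum_j\frac{\mu_j}{1+\mu_j}\le\frac32\epsilon .
\]
The formula for the divergence between Gaussians gives
\[
\Phi^{(0)}=\frac{r\|x^\star\|^2}{2D^2}+\frac12\sum_j\Big(\ln(1+\mu_j)-\frac{\mu_j}{1+\mu_j}\Big)\le r .
\]
By the definition of $\tilde p$, the right side of \eqref{eq:pot} equals $\KL(\nu\|\tilde p)$. It remains to examine the projection.

The density $\tilde p$ is positive on $\RR^d$ and has Gaussian tails. Thus $Z(\theta)=\ln\EE_{\tilde p}e^{\ip{\theta}{y}}$ is finite, smooth, strictly convex and coercive, and $Z(\theta)+D\|\theta\|$ has a unique minimizer $\theta$. Its optimality condition gives $\|x^{(k+1)}\|=\|\nabla Z(\theta)\|\le D$. Finally,
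\[
\Phi^{(k+1)}-\KL(\nu\|\tilde p)=Z(\theta)-\ip{\theta}{x^\star}\le Z(\theta)+D\|\theta\|\le Z(0)=0 .
\]
This proves \eqref{eq:pot}.\qed

\subsection{Proof of Lemma \ref{lem:lc}}\label{app:lc}
Every $\psi$ is convex. Hence $p$ and all its exponential tilts satisfy (F1) with $\alpha=r/D^2$. The function $h\mapsto\ln\EE_pe^{\ip{h}{y-x}}$ and its gradient vanish at $0$, and its Hessian is the covariance of a tilt of $p$. This proves (a).

For $h\ne0$, apply (F2) to $Z=\ip{h}{y-x}/\|h\|_\Sigma$. The tail bound gives $\EE|Z|^j\le e\,j!$. For $0\le\lambda\le\frac12$ we get
\[
\EE e^{\lambda Z}\le1+e\sum_{j\ge2}\lambda^j\le1+6\lambda^2,
\]
which proves (b).

Also $\PP(Z\ge\frac19)\ge\frac1e-\frac19>\frac14$. If $\|h\|_\Sigma\ge9$, then $\ip{h}{y-x}\ge1$ on this event. Therefore $\EE_pe^{-\ip{h}{y-x}_+}\le1-\frac14(1-e^{-1})\le e^{-1/7}$, which proves (c).\qed

\section{Convergence Analysis for Generally-Convex Scenario}

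\subsection{Proof of Lemma \ref{lem:desc}}\label{app:desc}
We condition on $\cF^{(k)}$ and drop the index $k$. Put $\Delta=f(x)-f^\star$ and $X=\EE_\nu\psi+\ln\EE_pe^{-\psi}$. By \eqref{eq:pot}, it suffices to bound $\EE[X+\eta A\Delta]$.

Let $S=1$ if $\|\nabla f(x)\|_\Sigma\ge10\tau$, and $S=0$ otherwise. The condition $rmR\le T$ gives
\begin{align}\label{eq:epsb}
\epsilon\le\frac{\bar\sigma D}{2\sqrt{rm}}.
\end{align}
By \eqref{eq:noise}, \eqref{eq:tau} and Lemma \ref{lem:lc}(a), the error $\zeta$ of each call to Algorithm \ref{alg:grad} satisfies
\begin{align}\label{eq:loc}
\EE\|\zeta\|_\Sigma^2\le\frac{\bar\sigma^2D^2}{r}\le\Big(\frac{\tau}{120}\Big)^2,
\qquad\text{and hence}\qquad\PP(\|\zeta\|_\Sigma\le\tau)\ge0.99 .
\end{align}

\noindent\textbf{Cut step.} Suppose the coin succeeds. Convexity gives $\ip{\nabla f(x)}{y-x}\le f(y)-f(x)\le f(y)-f^\star$, so
\[
\tau\psi(y)\le f(y)-f^\star+|\ip{\zeta}{y-x}|.
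\]
Since $\|x^\star-x\|\le2D$ and $\Gamma\preceq\frac{D^2}{r}I$, the bounds \eqref{eq:noise} with $j=m$ give
\[
\EE\,\EE_\nu\ip{\zeta}{y-x}^2=\EE\ip{\zeta}{x^\star-x}^2+\EE\|\zeta\|_\Gamma^2\le\frac{4\bar\varsigma^2D^2}{m}+\frac{\bar\sigma^2D^2}{r}.
\]
Together with Lemma \ref{lem:pot} and \eqref{eq:epsb}, this yields
\[
\EE\,\EE_\nu\psi\le\frac1\tau\Big(\frac32\epsilon+\frac{2\bar\varsigma D}{\sqrt m}+\frac{\bar\sigma D}{\sqrt r}\Big)\le\frac1{60}.
\]
The term $\ln\EE_pe^{-\psi}$ is never positive, because $\psi\ge0$. If $S=1$, then \eqref{eq:loc} shows that $\|g\|_\Sigma\ge9\tau$ with probability at least $0.99$. In that case Lemma \ref{lem:lc}(c) applies with $h=g/\tau$. Hence
\begin{align}\label{eq:cut}
\EE[X\mid\text{coin succeeds}]\le\frac1{60}-\frac S{10}.
\end{align}

\noindent\textbf{Tilt step.} Suppose the coin fails. The indicator $A$ depends only on $g'$, which is independent of $g$. The mean of $\nu$ is $x^\star$. Convexity and \eqref{eq:noise} thus give
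\[
\EE\,\EE_\nu\psi=\eta\,\EE[A]\,\ip{\EE g}{x^\star-x}\le-\eta\Delta\,\EE[A]+2\eta\epsilon .
\]
When $A=1$, write $g=g'+(g-g')$ and note that $\|2\eta g'\|_\Sigma\le22\eta\tau\le\frac12$. The Cauchy--Schwarz inequality and parts (b) and (a) of Lemma \ref{lem:lc} give
\begin{align*}
\ln\EE_pe^{-\psi}&\le\frac12\ln\EE_pe^{-2\eta\ip{g'}{y-x}}+\frac12\ln\EE_pe^{-2\eta\ip{g-g'}{y-x}}\\
&\le3(22\eta\tau)^2+\frac{\eta^2D^2}{r}\|g-g'\|^2 .
\end{align*}
The final bound also holds when $A=0$. Since $\EE\|g-g'\|^2\le4\bar\sigma^2$, its expectation is at most $1500\eta^2\tau^2=0.006/m$. By \eqref{eq:epsb}, $2\eta\epsilon\le1/(60000m)$. Therefore
\begin{align}\label{eq:tilt}
\EE[X+\eta A\Delta\mid\text{coin fails}]\le\frac1{60m}.
\end{align}

\noindent\textbf{Combining the two steps.} The coin succeeds with probability $1/(2m)$, and then $A=0$. By \eqref{eq:cut} and \eqref{eq:tilt},
\[
\EE[X+\eta A\Delta]\le\frac1{120m}-\frac S{20m}+\frac1{60m}=\frac1{40m}-\frac S{20m}.
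\]
If $S=0$, then \eqref{eq:loc} gives $\EE A\ge0.99(1-\frac1{2m})\ge\frac13$. Hence $S\ge1-3\EE A$ in all cases. Substituting this bound proves \eqref{eq:desc}.\qed

\subsection{Proof of Lemma \ref{lem:erg}}\label{app:erg}
Let $N\le\infty$ be the number of steps. The event $\{N>k\}$ belongs to $\cF^{(k)}$. Multiply \eqref{eq:desc} by its indicator, take expectations, and sum over $k<t$. We use $\Phi^{(k)}\ge0$, $\Phi^{(0)}\le r$ and $\sum_{k<N}A_k\le rm$, and then let $t\to\infty$. Monotone convergence gives
\[
\frac{\EE N}{40m}+\eta\,\EE\sum_{k<N}A_k\big(f(x^{(k)})-f^\star\big)\le r+\frac{3r}{20}\le2r .
\]
Both terms on the left are nonnegative. Thus $\EE N\le80rm$, and almost surely exactly $rm$ steps are accepted. Jensen's inequality gives $\EE f(\hat x)-f^\star\le2/(\eta m)$, which is \eqref{eq:erg}.

Given the past, a step costs at most $\frac{(m+2)R}{2m}+6R\le7.5R$ iterations in expectation. The expected total is therefore at most $600\,rmR$.\qed

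\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The condition on $T$ ensures that $m_j\ge1$ for $j\le\ell$. Hence $T/(9600j^2rR)\le m_j\le T/(rR)$. All attempts together use at most $\sum_jT/(2j^2)<T$ iterations.

By Lemma \ref{lem:erg} and Markov's inequality, each attempt is abandoned with probability at most $1/4$, whatever happened earlier. So attempt $j$ is started with probability at most $4^{1-j}$. Errors are nonnegative, so its contribution is at most this probability times the expected error of an uninterrupted run. If all attempts fail, the error is $f(0)-f^\star\le GD$. Therefore
\begin{align*}
\EE f(\hat x)-f^\star&\lesssim\sum_{j=1}^\ell4^{1-j}\Big(\frac{\bar\sigma D}{\sqrt{rm_j}}+\frac{\bar\varsigma D}{m_j}\Big)+4^{-\ell}GD\\
&\lesssim\sum_{j\ge1}4^{1-j}\Big(\frac{j\,\sigma D}{\sqrt{nT}}+\frac{j^2r\,\varsigma D\sqrt R}{\sqrt n\,T}\Big)+\frac{\sigma D}{\sqrt{nT}}.
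\end{align*}
The series converge, which proves \eqref{eq:main}.\qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

The notation in this appendix is local. Rescaling $x$ and $f$ preserves both the ratio of the error to $\sigma D$ and the ratio of the Lipschitz constant to $\sigma$. It thus suffices to treat one convenient pair $(\sigma,D)$. We first construct a piecewise affine instance and smooth it at the end. We may assume that the algorithm makes exactly $K$ queries, and we regard its output as query number $N=K+1$.

\subsection{The Hard Instance}
Set
\[
k=\Big\lceil\frac{40K\ln d}{d}\Big\rceil,\quad h=(24k)^3,\quad q=d-kh,\quad\gamma=\frac1{2k},\quad\rho=14k,\quad\Lambda=5d\rho .
\]
If $c$ is small enough, the assumptions force $d$ to be large and give $q\ge d/2$. They also give $40\ln d\le k\le41K\ln d/d$.

Write $x=(u,w)$, where $u=(u_1,\ldots,u_k)\in(\RR^h)^k$ and $w\in\RR^q$. Draw independent vectors $v_1,\ldots,v_k$ uniformly from $\{\pm h^{-1/2}\}^h$, and independently $a_1,\ldots,a_q\sim\cN(0,\rho^2I_{kh})$. Let $f$ be the maximum of the following affine \emph{pieces}:
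\begin{align*}
\text{chain:}&\quad\phi_i(x)=\ip{v_i}{u_i}-i\gamma,&&1\le i\le k,\\
\text{walls:}&\quad\pm\big(\Lambda w_j-\ip{a_j}{u}\big)-1,&&1\le j\le q,\\
\text{guards:}&\quad\pm2\sqrt h\,\ip{e_l}{u}-3,&&1\le l\le kh,
\end{align*}
where $e_l$ are the coordinate vectors. There are at most $3d$ pieces.

At a query, the \emph{reported piece} is the first maximal piece in a fixed order. The oracle returns its gradient, with independent noise $\cN(0,k\rho^2I_{kh})$ added to the $u$-coordinates. We take
\begin{align}\label{eq:sD}
\sigma=\rho k\sqrt h,\qquad D=4\sqrt k,\qquad\text{so that}\qquad\sigma D=56\cdot24^{3/2}k^4 .
\end{align}

The walls give $f\ge-1$. Equality holds at $u_i=-v_i$ and $w_j=\ip{a_j}{u}/\Lambda$, so $f^\star=-1$.

Call the instance \emph{admissible} if $\sum_j\|a_j\|^2\le\Lambda^2$. The sum has mean $qkh\rho^2\le d^2\rho^2/4$, so admissibility has probability at least $0.99$. An admissible $f$ has Lipschitz constant at most $\sqrt2\Lambda\le d\sigma$. Moreover, $f(x)\le0$ then implies $\|u\|\le\frac32\sqrt k$ and $\|w\|\le\|u\|+1$. Hence
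\begin{align}\label{eq:level}
\{f\le0\}\subseteq\{\|x\|\le3\sqrt k\}.
\end{align}

For every instance, the guards imply
\begin{align}\label{eq:guard}
\max_i\|u_i\|\le3\qquad\text{if }f(x)\le0\text{ or a chain piece is reported at }x .
\end{align}
To see this, let $B=\sqrt h\|u\|_\infty\ge\max_i\|u_i\|$. In both cases $2B-3\le f(x)\le B$.

\subsection{Success Requires Many Independent Points in the Valley}

Denote the queries by $x^t=(u^t,w^t)$. A query is a \emph{discovery} if it reports a chain piece that has not been reported before. Let $\mathcal B$ be the event that there are $k$ discoveries, at times $t_1<\cdots<t_k\le N$, and that
\begin{align}
\operatorname{dist}\big(u^{t_{i+1}},\operatorname{span}\{u^{t_1},\ldots,u^{t_i}\}\big)&\ge\gamma/2&&\text{for }1\le i<k,\label{eq:ind}\\
\big|\Lambda w_j^{t_i}-\ip{a_j}{u^{t_i}}\big|&\le1&&\text{for }1\le i\le k,\ 1\le j\le q.\label{eq:slab}
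\end{align}

\begin{lemma}\label{lem:chain}
The probability that $f(x^N)<-3/4$ while $\mathcal B$ fails is at most $kNe^{-k}$.
\end{lemma}
\begin{proof}
For each $i$, run the algorithm with the same seed and noise on the function with $\phi_i$ deleted. This auxiliary run is independent of $v_i$. For $t\le N$, let $U_{i,t}\subseteq\RR^h$ be spanned by the $i$th blocks of its query $t$ and of its discoveries before time $t$. Then $\dim U_{i,t}\le k$. Let $P_{i,t}$ be the orthogonal projection onto $U_{i,t}$.

The unit sphere of $U_{i,t}$ has a $\frac12$-net of size at most $5^k$. Hoeffding's inequality therefore gives
\[
\PP\big(\|P_{i,t}v_i\|>\gamma/12\big)\le5^k\exp\Big(-\frac h8\Big(\frac{\gamma}{12}\Big)^2\Big)=5^ke^{-3k}\le e^{-k}.
\]
Assume from now on that $\|P_{i,t}v_i\|\le\gamma/12$ for all $i,t$, and that $f(x^N)<-3/4$. We show that $\mathcal B$ holds.

Let $t_i$ be the first time $\phi_i$ is reported in the true run, with $t_i=\infty$ if it never is. The true run and the $i$th auxiliary run receive the same answers before time $t_i$, so their queries agree through time $t_i$. Consequently,
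\begin{align}\label{eq:small}
|\ip{v_i}{u_i^t}|\le\gamma/4\qquad\text{if }t\le\min\{t_i,N\}\text{ and }\|u_i^t\|\le3 .
\end{align}
If some $t_i\ge N$, then \eqref{eq:guard} and \eqref{eq:small} give $f(x^N)\ge\phi_i(x^N)\ge-\gamma/4-k\gamma>-3/4$. This is a contradiction, so all $t_i<N$.

At time $t_i$ we have $f(x^{t_i})=\phi_i(x^{t_i})\le\gamma/4-i\gamma<0$. All walls are then negative, which gives \eqref{eq:slab}.

At time $t_{i+1}$ we have $\phi_i\le\phi_{i+1}\le\gamma/4-(i+1)\gamma$. So the block $z=u_i^{t_{i+1}}$ satisfies $\ip{v_i}{z}\le-3\gamma/4$, and $\|z\|\le3$ by \eqref{eq:guard}. In view of \eqref{eq:small}, this forces $t_i<t_{i+1}$. It follows that $U_{i,t_i}$ is spanned by the $i$th blocks of $u^{t_1},\ldots,u^{t_i}$. Finally,
\[
\frac{3\gamma}4\le|\ip{v_i}{z}|\le\|P_{i,t_i}v_i\|\,\|z\|+\operatorname{dist}(z,U_{i,t_i})\le\frac\gamma4+\operatorname{dist}(z,U_{i,t_i}).
\]
Restricting to one block cannot increase distances, so \eqref{eq:ind} follows.
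\end{proof}

\subsection{Such Points Are Hard to Find}

\begin{lemma}\label{lem:wall}
It holds that $\PP(\mathcal B)\le d^{-K}$.
\end{lemma}
\begin{proof}
We generate the noise in advance. Let $z_{j,l}\sim\cN(0,k\rho^2I_{kh})$ be independent. The $l$th time wall $j$ is reported, with either sign $\pm$, the $u$-part of the answer is $\mp(a_j+z_{j,l})$. Other pieces use separate independent noise, indexed by time. Each answer uses a fresh symmetric Gaussian vector, so the oracle has the required law.

Fix a sequence $\iota$ of $N$ piece labels. Call wall $j$ \emph{heavy} if its two labels occur more than $k$ times in total, and \emph{light} otherwise. At most $N/k\le d/4\le q/2$ walls are heavy. Let $\mathcal G_\iota$ be the $\sigma$-field generated by
\begin{itemize}
\item the seed of the algorithm, all $v_i$, and the noise of the non-wall pieces;
\item $a_j$ and all $z_{j,l}$, for each heavy $j$;
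\item the sums $a_j+z_{j,l}$ with $l\le k$, for each light $j$.
\end{itemize}
Feed the algorithm the answers that correspond to $\iota$, whether or not these pieces are maximal. The resulting queries $\tilde x^t=(\tilde u^t,\tilde w^t)$ are $\mathcal G_\iota$-measurable. They equal the true queries whenever the true sequence of reported pieces is $\iota$. The discovery times are determined by $\iota$, and we may assume that there are $k$ of them.

Given $\mathcal G_\iota$, the light vectors $a_j$ are independent Gaussians with covariance
\[
\Big(\frac1{\rho^2}+\frac k{k\rho^2}\Big)^{-1}I=\frac{\rho^2}2I .
\]
Consider the $\mathcal G_\iota$-measurable event that the points $\tilde u^{t_i}$ satisfy \eqref{eq:ind}. On this event, fix a light $j$ and condition also on $\ip{a_j}{\tilde u^{t_1}},\ldots,\ip{a_j}{\tilde u^{t_i}}$. Then $\ip{a_j}{\tilde u^{t_{i+1}}}$ is Gaussian with standard deviation at least $\rho\gamma/(2\sqrt2)=7/(2\sqrt2)$. It lies within distance $1$ of $\Lambda\tilde w_j^{t_{i+1}}$ with probability at most $4/(7\sqrt\pi)<e^{-1}$.

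Multiplying over $1\le i<k$ and over the light walls gives
\[
\PP\big(\mathcal B\text{ holds and the reported sequence is }\iota\big)\le e^{-(k-1)q/2}\le e^{-kd/8}\le d^{-5K}.
\]
There are at most $(3d)^N\le d^{4K}$ sequences $\iota$. A union bound completes the proof.
\end{proof}

For large $d$ we have $kNe^{-k}+d^{-K}\le0.01$. By Lemmas \ref{lem:chain} and \ref{lem:wall}, with probability at least $0.98$ the instance is admissible and $f(x^N)-f^\star\ge1/4$. Hence every randomized algorithm has a fixed admissible instance on which its error is at least $1/4$ with probability at least $0.98$.

\subsection{Smoothing the Instance}

Given an algorithm $\mathcal A$, let $\mathcal A'$ draw $z$ uniformly from the unit ball and run $\mathcal A$ with $z$ added to every query and to the output. Let $f$ be the admissible instance obtained above for $\mathcal A'$.

The function $f$ has finitely many pieces. For a fixed seed of $\mathcal A$ and a fixed noise sequence, the unshifted queries therefore lie in a finite set that does not depend on $z$. So, almost surely, $f$ is affine in a neighborhood of every shifted query.

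Let $f_\lambda$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $\lambda$. It is convex, infinitely differentiable and $d\sigma$-Lipschitz. As $\lambda\to0$, it converges to $f$ uniformly. Also, with probability tending to one, $\mathcal A$ receives the same answers on $f_\lambda(\cdot+z)$ as it does inside $\mathcal A'$ on $f$. Hence, for some small $\lambda$ and some fixed $z$, the error of $\mathcal A$ on $f_\lambda(\cdot+z)$ is at least $1/5$ with probability at least $0.9$.

For small $\lambda$, the minimizers of $f_\lambda$ lie in $\{f\le0\}$. By \eqref{eq:level}, those of $f_\lambda(\cdot+z)$ have norm at most $3\sqrt k+1\le D$. Finally, \eqref{eq:sD} and $k\le41K\ln d/d$ show that $1/5\ge c\,\sigma D\big(d/(K\ln d)\big)^4$ for a small absolute constant $c$. This proves Theorem \ref{thm:lb}.\qed

\end{document}
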